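# Distribution-Free Learning of Shallow Vision Transformers: SGD, Sample Complexity, and the Tradeoff between Data and Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing sample complexity guarantees for training a Vision Transformer (ViT) by gradient methods fix a generative model of the tokens or work in a kernel regime. We remove both restrictions for a one-layer, multi-head ViT trained by stochastic gradient descent (SGD) from random initialization, and we determine what this costs. On every data distribution, SGD reaches a test error at most $\epsilon$ above the hinge risk of the best norm-bounded shallow ViT. If the label is carried by as few as one of $L$ tokens, which some attention head ranks above the others with margin $\gamma$, then $O(\gamma^{-2}\log L)$ samples and $L^{O(1/\gamma^2)}$ heads suffice. The sample size is optimal for all learners, and the exponent is optimal for statistical query learners with inverse-polynomial tolerance. For labels produced with a constant margin by an arbitrary attention head of query-key norm $B$, we obtain the tradeoff

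$$\log(\text{samples})\cdot\log(\text{computation})=\Theta(B^2).$$

It holds for sample sizes between $B^3$ and $e^{cB}$ that are polynomially related to $L$. With a fixed input embedding, SGD attains every point of this curve through the choice of the initialization variance. The matching lower bound holds for all statistical query algorithms.

## 1 Introduction

A Vision Transformer (Dosovitskiy et al., 2021) cuts an image into tokens and uses softmax attention to decide which of them matter. Li et al. (2023) asked when such a model generalizes, and analyzed SGD on one attention layer followed by a perceptron. In their setting each token is a noisy copy of one of finitely many patterns, and the initial weights already map these patterns close to orthonormal vectors. Their sufficient sample size scales as $\alpha^{-2}$, where $\alpha$ is the fraction of label-relevant tokens.

Later analyses use other generative models or assume that the data are well described by a neural tangent kernel. Capacity bounds (Edelman et al., 2022) suggest that neither assumption should be needed, since an empirical risk minimizer of bounded norm generalizes on every distribution. These bounds do not come with a training algorithm. This leaves the following question.

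> *If some shallow Transformer classifies the data well, does SGD learn to do so, and at what cost in data and computation?*

**Contributions:** We answer this question for binary classification with one attention layer. All weights are trained together with one step size, from a random initialization. The tokens may be arbitrarily dependent, and our bounds on samples and heads do not involve the token dimension.

**First, we prove that SGD competes with every norm-bounded shallow ViT on every distribution.** When the label is determined by a fraction $\alpha$ of tokens that can be selected with margin $\gamma$, the sample complexity is $O(\gamma^{-2}\epsilon^{-1}\log(1/\alpha))$. This is optimal in all three parameters.

**Second, we show that data can be exchanged for heads.** An attention head of query-key norm $B$ is learned from $N$ samples by a network with $e^{O(B^2/\log N)}$ heads.

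**Third, we prove matching computational lower bounds.** They apply to all statistical query algorithms, which include gradient descent with approximate gradients on any architecture. To our knowledge, this is the first tight tradeoff between data and computation for learning softmax attention.

### 1.1 Background and Related Work

**Training attention on structured data.** Besides Li et al. (2023), guarantees under specific token distributions appear in Jelassi et al. (2022), Oymak et al. (2023), Wang et al. (2024) and Barnfield et al. (2025). Tarzanagh et al. (2023) relate the implicit bias of attention to token selection with a margin, a notion that we adopt.

**Guarantees for general data.** Edelman et al. (2022) and Yang et al. (2026) give capacity bounds that are logarithmic in the sequence length, as Sabato and Tishby (2012) did for multiple-instance learning. Deora et al. (2024) and Arda et al. (2026) give finite-time training guarantees for many-head attention near initialization. Petit et al. (2026) study global convergence of gradient flow with infinitely many heads. Chen and Li (2024) prove lower bounds exponential in the number of teacher heads, whereas our hard teachers have one head.

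**Overparameterization as search.** It is known that gradient descent on a product of weights mimics the multiplicative updates of Winnow (Littlestone, 1988; Amid and Warmuth, 2020). Chizat (2022) and Telgarsky (2023) use this effect when features move slowly. Edelman et al. (2023) interpret width as a supply of lottery tickets for sparse parities. For halfspaces, Shalev-Shwartz et al. (2012) compare exhaustive search on few samples with a faster kernel method on many samples. The two ends of our tradeoff resemble these two algorithms.

**Notations:** $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_F$ is the Frobenius norm. We write $[L]=\{1,\dots,L\}$ and $t_\pm=\max\{\pm t,0\}$. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line.

## 2 Problem Formulation and Learning Algorithm

An example $(X,y)\sim\mathcal D$ consists of unit-norm tokens $X=[x_1,\dots,x_L]\in\mathbb R^{d\times L}$ and a label $y\in\{\pm1\}$. A head with query-key matrix $W\in\mathbb R^{d\times d}$ produces, at position $i$, the vector

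$$z_i(W;X)=X\,\mathrm{softmax}(X^\top Wx_i).$$

Fix a nonempty set $\mathcal I\subseteq[L]$ of readout positions. The choice $\mathcal I=[L]$ gives average pooling, and $\mathcal I=\{1\}$ gives a class-token readout. The network has $H$ heads:

$$F(X)=\sum_{h=1}^Ha_ho_h\,\phi(W_h,v_h;X),\qquad \phi(W,v;X)=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\mathrm{Relu}_1\big(v^\top z_i(W;X)\big).\tag{1}$$

Here $\mathrm{Relu}_1(t)=\min\{t_+,1\}$. Each head has a value vector $v_h$ and feeds one hidden neuron. The scalar $o_h$ is a channel scale, as in LayerScale (Touvron et al., 2021), and $a_h$ is an output weight. As in Deora et al. (2024), the query-key product is trained as one matrix.

**Algorithm 1 (Training with SGD).** The parameters are $\sigma>0$, $\xi\in(0,1]$ and a step size $\eta\le1/4$.

1. Independently draw the entries of $W_h$ from $\mathcal N(0,\sigma^2)$, the entries of $v_h$ from $\mathcal N(0,\xi^2)$, and uniform signs $s_h$. Set $o_h=H^{-1/2}$ and $a_h=s_hH^{-1/2}$.
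2. For $t=0,\dots,N-1$, draw a fresh example $(X^t,y^t)$. Update all the weights by one gradient step of size $\eta$ on the hinge loss $(1-y^tF(X^t))_+$.

Derivatives at kinks are taken to be zero. Let $F^{(t)}$ be the network after $t$ steps. We predict with a uniformly random iterate, so the test error is

$$\mathrm{err}=\frac1N\sum_{t<N}\Pr_{(X,y)\sim\mathcal D}\big[yF^{(t)}(X)\le0\big].$$

Training takes $NH\,\mathrm{poly}(L,d)$ operations.

Our computational lower bounds use the statistical query (SQ) model (Kearns, 1998). An SQ algorithm with tolerance $\tau$ adaptively chooses functions $q(X,y)\in[-1,1]$ and receives each value $\mathbb E_{\mathcal D}q$ up to an arbitrary error of at most $\tau$. Tolerance $N^{-1/2}$ is the accuracy provided by $N$ samples. Gradient descent with bounded, approximately evaluated population gradients makes one query per parameter per step.

## 3 Theoretical Results

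### 3.1 Main Theoretical Insights

**(P1). Many random heads can replace a pretrained model.** A small fraction of the random heads behave, on average, like any given teacher. SGD reweights heads multiplicatively, so the sample size depends only on the logarithm of this fraction.

**(P2). Irrelevant tokens cost little data but much computation.** The sample complexity grows as $\log(1/\alpha)$, while the computation grows as $\alpha^{-\Theta(1/\gamma^2)}$. In the worst case, removing irrelevant tokens therefore mainly saves computation.

**(P3). The initialization variance sets the exchange rate between heads and samples.** A larger variance makes useful heads more common and their average signal weaker.

**(P4). Kernel margins do not explain these guarantees.** Every fixed feature map has a vanishing margin on some of the tasks that SGD learns from $O(\log L)$ samples.

### 3.2 Data Model

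We consider three settings. In the first, $\mathcal D$ is arbitrary and we compare with the class $\mathcal F(B,R)$ of networks

$$F^*(X)=\sum_jc_j\,\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\big(v_j^\top z_i(W_j;X)\big)_+,\qquad\sum_j|c_j|\le R,\quad\|v_j\|\le1,\quad\|W_j\|_F\le B,$$

with any finite number of terms. This class contains the norm-bounded networks of Li et al. (2023) whose output weights are shared across positions. To see this, take $W_j=W_K^\top W_Q$ and let $v_j$ be the normalized $j$-th row of $W_OW_V$.

In the other two settings, $\alpha,\gamma,\kappa\in(0,1]$.

**Definition 1 (Attention teacher).** $\mathcal D\in\mathcal A(B,\kappa)$ if there are $\|W^*\|_F\le B$ and $\|v^*\|\le1$ such that, almost surely, $y\,v^{*\top}z_i(W^*;X)\ge\kappa$ for all $i\in\mathcal I$.

**Definition 2 (Token selection).** $\mathcal D\in\mathcal T(\alpha,\gamma,\kappa)$ if there are $\|W^*\|_F\le1$ and $\|v^*\|\le1$ with the following property. Almost surely, each $i\in\mathcal I$ has a set $S_i$ of at least $\alpha L$ *label-relevant* tokens such that

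$$y\,v^{*\top}x_l\ge\kappa\quad(l\in S_i),\qquad(x_l-x_{l'})^\top W^*x_i\ge\gamma\quad(l\in S_i,\ l'\notin S_i).$$

The sets $S_i$ are hidden and may change from one example to the next. The other tokens may be correlated with the label in either direction. The head $BW^*$ gives them total weight at most $e^{-B\gamma}/\alpha$, so

$$\mathcal T(\alpha,\gamma,\kappa)\subseteq\mathcal A\big(\gamma^{-1}\log\tfrac4{\alpha\kappa},\ \kappa/2\big).\tag{2}$$

Definition 1 also covers soft attention, such as a weighted majority vote among tokens that disagree.

### 3.3 Formal Theoretical Results

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $N$ | number of samples | $H$ | number of heads |
| $B$ | query-key norm of the teacher | $\sigma^2$ | initial variance of $W_h$ |
| $\alpha$ | fraction of relevant tokens | $\gamma,\kappa$ | selection and label margins |

In Theorems 1–3 the hyperparameters are specified in the proofs and depend only on the displayed quantities. Each conclusion holds with probability at least $0.99$.

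**Theorem 1 (Generalization on arbitrary data).** *Let $B,R\ge1$ and $\epsilon\in(0,1)$, and let $\mathcal D$ be any distribution. If*

$$N\ge CR^4B^2/\epsilon^4,\qquad H\ge(N\log3L)^C\,e^{CR^2B^2/\epsilon^2},$$

*then Algorithm 1 achieves $\mathrm{err}\le\inf_{F^*\in\mathcal F(B,R)}\mathbb E_{\mathcal D}(1-yF^*(X))_++\epsilon$.*

**Theorem 2 (Token selection).** *Let $\mathcal D\in\mathcal T(\alpha,\gamma,\kappa)$ and $\epsilon\in(0,1)$. If*

$$N\ge\frac{C\log(2/(\alpha\kappa))}{\gamma^2\kappa^2\epsilon},\qquad H\ge(N\log3L)^C\Big(\frac2{\alpha\kappa}\Big)^{C/\gamma^2},$$

*then Algorithm 1 achieves $\mathrm{err}\le\epsilon$.*

For constant margins and accuracy, one relevant token among $L$ thus requires $O(\log L)$ samples and polynomial time.

The next result embeds each token twice, in orthogonal subspaces. The *doubled input* has the $2L$ unit-norm tokens

$$\tilde x_l=(x_l,1,0,0)/\sqrt2,\qquad\tilde x_{L+l}=(0,0,x_l,1)/\sqrt2\tag{3}$$

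in $\mathbb R^{2d+2}$. The network, the set $\mathcal I$ and the algorithm are unchanged.

**Theorem 3 (Exchanging data for heads).** *Let $\mathcal D\in\mathcal A(B,\kappa)$ and $\epsilon\in(0,1)$. Choose any initialization variance with $\log(4/\kappa)\le\sigma^2\le B$. If*

$$N\ge CB^2e^{14\sigma^2}/\epsilon,\qquad H\ge(N\log3L)^C\,e^{CB^2/\sigma^2},$$

*then Algorithm 1 on doubled inputs achieves $\mathrm{err}\le\epsilon$.*

We now turn to lower bounds. They allow the learner to output any classifier, possibly a randomized one.

**Theorem 4 (Necessary sample size).** *Let $\alpha\le1/2$, $\gamma\le1/5$, $\epsilon\le1/16$ and $B\ge14$. A learner that achieves error $\epsilon$ with probability $0.99$, for all $d$ and $L$, needs $c\log(1/\alpha)/(\gamma^2\epsilon)$ samples on $\mathcal T(\alpha,\gamma,1/2)$ and $cB^2/\epsilon$ samples on $\mathcal A(B,1/4)$.*

**Theorem 5 (Necessary computation).** *For every integer $k\ge1$ there are $c_k,\gamma_k,L_k>0$ such that the following holds for all $L\ge L_k$ and $\gamma\le\gamma_k$, with $L$ tokens in dimension $d=O_k(\gamma^{-2}\log L)$.*

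*(a) An SQ algorithm with tolerance $L^{-k}$ that achieves error $1/4$ with probability $2/3$ on every $\mathcal D\in\mathcal T(1/L,\gamma,1/2)$ makes at least $L^{c_k/\gamma^2}$ queries.*

*(b) For every feature map $\Phi$ into the unit ball of a Hilbert space, some $\mathcal D$ in this class has $\|\mathbb E_{\mathcal D}[y\Phi(X)]\|\le L^{-k}$. In particular, the margin of $\Phi$ on $\mathcal D$ is at most $L^{-k}$.*

**Corollary 1 (The tradeoff between data and computation).** *Fix an integer $k\ge1$ and $\epsilon\in(0,1/4]$, and let all constants depend on them. Suppose that $B$ is sufficiently large, $B^3\le N\le e^{cB}$, and $N^{1/k}\le L\le N^k$. Consider learning $\mathcal A(B,1/4)$ to error $\epsilon$ in arbitrary dimension.*

*(a) SGD on doubled inputs succeeds with $N$ samples and $e^{O(B^2/\log N)}$ heads.*

*(b) The optimal number of statistical queries of tolerance $N^{-1/2}$ is $e^{\Theta(B^2/\log N)}$.*

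**Remark 1 (The model of computation).** Exact single-example SGD is not itself an SQ algorithm. Lemma 4 therefore proves the upper bounds of Theorems 2 and 3 for gradient descent with SQ gradients as well, so that the bounds match within one model. For fixed $k$, small $\gamma$ and large $L$, token selection has SQ complexity $L^{\Theta(1/\gamma^2)}$ at every tolerance between $L^{-k}$ and a small constant.

For token selection, the channel scales and the activation in (1) can be removed at a small cost. The product of the output and value weights in an ordinary attention layer is enough.

**Proposition 1 (A plain attention layer).** *Let $F(X)=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\sum_ho_hv_h^\top z_i(W_h;X)$. Initialize $v_h=0$, $o_h=H^{-1/2}$ and $W_h$ with $\mathcal N(0,\sigma^2)$ entries, and train all the weights as in Algorithm 1. Let $\mathcal D\in\mathcal T(\alpha,\gamma,\kappa)$ and $H\ge(2N/(\alpha\kappa))^{C/\gamma^2}$. For suitable $\sigma$ and $\eta$, with probability at least $0.99$,*

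$$\mathrm{err}\le\frac{C\log(2N/(\alpha\kappa))}{\gamma^2\kappa^3N}.$$

**Proof idea sketch:** We shift the mean of the initialization toward a teacher and represent the shifted law by importance weights on the random heads. These weights are spread over many heads. The total movement of all heads is bounded independently of $H$, so the weighted average barely changes even if some heads move far. Each margin violation then increases the weighted geometric mean of the scales $o_h^2$ faster than their sum can grow. This limits the number of violations.

For Theorem 3, large Gaussian noise leaves the numerator of the softmax unbiased, but the denominator is correlated with it. The second copy of the tokens supplies an independent denominator. For Theorem 5, we plant one token that is correlated with a hidden direction and perturb the other tokens to cancel its low-degree moments.

**Technical novelty:** Gaussian shifts are standard in PAC-Bayes margin bounds (Langford and Shawe-Taylor, 2002). The unbiasedness identity also underlies positive random features (Choromanski et al., 2021), and doubling resembles attention with several keys per token (Nguyen et al., 2022). The lower bound uses the correlation method of Feldman et al. (2017) and moment matching in the spirit of Diakonikolas et al. (2017) and Dagan and Feldman (2020). The new steps are the control of freely moving heads, the recovery of a softmax teacher under noise of large variance, and a moment cancellation that leaves a relevant token in every example.

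## 4 Conclusion

The existence of a good norm-bounded shallow ViT is enough for SGD to generalize, provided the network has sufficiently many heads. For token selection and single-head teachers with constant label margin, we determined the sample complexity and the exponent of the SQ complexity up to constant factors.

Our guarantees come from the reweighting of heads. They do not assert that a trained query-key matrix approaches the teacher, as it can under a generative model. The computational lower bounds are specific to the SQ model, and we do not claim that the dependence on $\epsilon$ and $R$ in Theorem 1 is optimal. It remains open whether Theorem 3 holds without doubling, what the tradeoff is when $N$ is superpolynomial in $L$, and how depth changes it.

---

# Appendix

Section A compares our results with the two closest works, and Section B collects preliminaries. Section C states the key lemma and derives the upper bounds from it. Section D proves that lemma and its SQ version. Section E proves the lower bounds and Corollary 1, and Section F proves Proposition 1.

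## A Comparison with Two Related Works

**Li et al. (2023).** They train a single head and describe how its attention concentrates, under a pattern model and a pretrained initialization. We use neither assumption, and we pay with many heads. Theorem 5 shows that SQ methods cannot avoid this cost on general data.

**Deora et al. (2024).** Their concrete generalization bounds scale with the inverse square of the neural tangent margin. They leave open the regime in which large query-key weights saturate the softmax. Theorem 2 and Proposition 1 treat teachers in this regime. By Theorem 5(b), a bound that is inverse quadratic in a normalized kernel margin can demand $L^{2k}$ samples there, for any fixed $k$ and a small enough constant $\gamma$. SGD needs $O(\log L)$.

## B Preliminaries

Let $\pi$ be the law of the initial state $\omega=(s,W,v)$ of one head, and put $\psi(\omega;X)=s\,\phi(W,v;X)\in[-1,1]$.

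**Definition 3.** A *$K$-tilt* is a finite mixture $\rho$ of laws of the following form. The sign $s$ is fixed, and $(W,v)$ is Gaussian with the same covariance as under $\pi$ and with a mean $(\bar W,\bar v)$ satisfying

$$\|\bar v\|\le1,\qquad\|\bar W\|_F^2/\sigma^2+\|\bar v\|^2/\xi^2\le K.$$

We write $f_\rho(X)=\mathbb E_{\omega\sim\rho}\psi(\omega;X)$.

For one component, a Gaussian integral bounds the second moment of the density with respect to $\pi$ by $2e^K$. By convexity,

$$\mathbb E_\pi(d\rho/d\pi)^2\le2e^K.\tag{4}$$

If $p=\mathrm{softmax}(X^\top Wx_i)$, then $\nabla_W(v^\top z_i)=\sum_lp_l(v^\top x_l)(x_l-z_i)x_i^\top$. Since $\sum_lp_l\|x_l-z_i\|^2\le1$,

$$\|\nabla_W(v^\top z_i)\|_F\le\max_l|v^\top x_l|,\qquad\|\nabla_v(v^\top z_i)\|\le1.\tag{5}$$

Next, let $W=\bar W+\sigma G$, where $G$ has independent standard Gaussian entries. The attention weights of $W$ at position $i$ are obtained by multiplying those of $\bar W$ by $Y_l=\exp(\sigma x_l^\top Gx_i-\sigma^2/2)$ and normalizing. As the tokens have unit norm,

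$$\mathbb EY_l=1,\qquad\mathbb EY_l^2=e^{\sigma^2},\qquad\mathbb EY_l^{-2}=e^{3\sigma^2}.\tag{6}$$

Besides standard concentration inequalities, we use two published results.

**Fact 1** (O'Donnell, 2014, Theorem 9.21). A polynomial $f$ of degree at most $D$ in independent uniform signs satisfies $\|f\|_p\le(p-1)^{D/2}\|f\|_2$ for $p\ge2$.

**Fact 2** (Ehrenfeucht et al., 1989). Learning all labelings of $V\ge2$ points, under all distributions on those points, to error $\epsilon\le1/8$ with probability $0.99$ requires $(V-1)/(32\epsilon)$ samples.

## C Proof of Theorems 1, 2 and 3

Let $\chi_t=\mathbb 1[y^tF^{(t)}(X^t)<1]$ indicate an update, and let $U_T=\sum_{t<T}\chi_t$. The key lemma is proved in Section D.

**Lemma 1.** *There are absolute constants $C_0,C_1\ge2$ with the following property. Fix a sequence of $N$ examples and a $K$-tilt $\rho$. Let $\Lambda=K+\log(1/\eta)$ and $H\ge(Ne^\Lambda\log3L)^{C_1}$. With probability at least $0.995$ over the initialization, every $T\le N$ with $U_T\le2\Lambda/\eta^2$ satisfies*

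$$\sum_{t<T}\chi_t\,y^tf_\rho(X^t)\le C_0\Lambda/\eta.$$

**Lemma 2.** *Let $\rho$ be a $K$-tilt with $K\ge1$. Each of the following holds with probability at least $0.99$.*

*(a) Suppose that $yf_\rho(X)\ge\mu>0$ almost surely. If $\eta=\mu/(2C_0)$ and $H\ge(Ne^K\mu^{-1}\log3L)^C$, then*

$$\mathrm{err}\le\frac{C(K+\log(1/\mu))}{\mu^2N}.$$

*(b) Let $R\ge1$. If $\eta=\sqrt{(K+\log N)/N}\le1/4$ and $H\ge(Ne^K\log3L)^C$, then*

$$\mathrm{err}\le\mathbb E(1-yRf_\rho(X))_++CR\eta.$$

**Proof.** Put $u_t=\Pr_{\mathcal D}[yF^{(t)}(X)<1]$. This is the conditional mean of $\chi_t$ given the past, and $N\cdot\mathrm{err}\le\sum_tu_t$. We apply Lemma 1 conditionally on the training examples.

(a) Suppose that $U_T\ge\Lambda/\eta^2$ for some $T\le N$, and take the first such $T$. Then $U_T\le2\Lambda/\eta^2$, so Lemma 1 gives $\mu\Lambda/\eta^2\le C_0\Lambda/\eta$. This contradicts the choice of $\eta$. Hence $U_N<\Lambda/\eta^2$.

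The conditional mean of $e^{-\chi_t}$ is at most $e^{-u_t/2}$, so $\mathbb E\exp(\frac12\sum_tu_t-U_N)\le1$. By Markov's inequality, with probability at least $0.995$,

$$\sum_tu_t\le2U_N+2\log200.\tag{7}$$

This proves (a).

(b) Regard $\rho$ as a $K'$-tilt with $K'=K+\log N$. Then $K'\le\Lambda\le2K'$ and $U_N\le N=K'/\eta^2$, so Lemma 1 applies with $T=N$. Summing the inequality

$$\chi_t\le(1-y^tRf_\rho(X^t))_++R\chi_ty^tf_\rho(X^t)$$

shows that $U_N/N$ is at most the empirical hinge loss of $Rf_\rho$ plus $2C_0R\eta$. By the Azuma and Hoeffding inequalities, replacing each $\chi_t$ by $u_t$ and the empirical loss by its mean costs at most $CR/\sqrt N\le CR\eta$, with probability at least $0.995$. ∎

**Proof of Theorem 1.** Fix $F^*\in\mathcal F(B,R)$ whose hinge risk is within $\epsilon/4$ of the infimum. By adding a term with $v_j=0$, we may assume that $\sum_j|c_j|=R$. Take $\sigma=\xi=\epsilon/(16R)$. Let $\rho$ choose $j$ with probability $|c_j|/R$, and then use the sign of $c_j$ and the mean $(W_j,v_j)$. This is a $K$-tilt with $K=512R^2B^2/\epsilon^2$.

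Let $p$ and $p'$ be the attention weights of $W_j$ and $W_j+\sigma G$ at some position, and let $Z=\sum_lp_lY_l$. Then

$$\|p'-p\|_1\le|1-Z|+\sum_lp_l|Y_l-1|\le2\sum_lp_l|Y_l-1|.$$

By (6), the expectation is at most $2(e^{\sigma^2}-1)^{1/2}\le3\sigma$. The noise in $v$ changes $v^\top z_i$ by at most $\xi$ in expectation. The function $\mathrm{Relu}_1$ is 1-Lipschitz and equals $t_+$ on $[-1,1]$. Therefore $|Rf_\rho(X)-F^*(X)|\le R(3\sigma+\xi)=\epsilon/4$ for every $X$.

The assumption on $N$ makes the term $CR\eta$ in Lemma 2(b) at most $\epsilon/2$, and the theorem follows. ∎

For the next two theorems we use both signs, which makes the readout almost linear.

**Lemma 3.** *Let $\xi^{-2}=8\log(8/\kappa)$, let $\|\bar v\|\le1$, and let $\bar W$ be any matrix. Put $t_i=\bar v^\top z_i(\bar W+\sigma G;X)$. There is a $K$-tilt $\rho$ with $K=\|\bar W\|_F^2/\sigma^2+2\log(8/\kappa)$ such that, for all $(X,y)$,*

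$$yf_\rho(X)\ge\frac14\min_{i\in\mathcal I}\Big(\mathbb E[yt_i]-\frac\kappa4\,\mathbb E|t_i|\Big).$$

**Proof.** Take $s$ uniform, $W=\bar W+\sigma G$ and $v=s(\bar v/2+\xi g)$, where $g$ is an independent standard Gaussian vector. We have $\mathbb E_s[s\,\mathrm{Relu}_1(sa)]=\frac12\mathrm{clip}(a)$, where $\mathrm{clip}$ is the projection onto $[-1,1]$.

Given $W$, the function $m\mapsto\mathbb E_g\,\mathrm{clip}(m+\xi g^\top z_i)$ is odd. On $[-\frac12,\frac12]$ its derivative lies between $1-2e^{-1/(8\xi^2)}=1-\kappa/4$ and $1$. It therefore differs from $m$ by at most $\kappa|m|/4$. Set $m=t_i/2$ and average over $G$ and $i$. ∎

**Proof of Theorem 2.** For any $\sigma$, take $\bar W=(3\sigma^2/\gamma)W^*$ and $\bar v=v^*$. Fix an example and a position $i\in\mathcal I$, and let $e_l=x_l^\top(\bar W+\sigma G)x_i$. For $l\in S_i$ and $l'\notin S_i$, the Gaussian variable $e_{l'}-e_l$ has mean at most $-3\sigma^2$ and variance at most $4\sigma^2$.

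Let $\ell_i$ be the total attention weight outside $S_i$. The inequality between harmonic and arithmetic means gives

$$\mathbb E\ell_i\le\mathbb E\frac{\sum_{l'\notin S_i}\exp(e_{l'})}{\sum_{l\in S_i}\exp(e_l)}\le\frac1{|S_i|^2}\sum_{l\in S_i}\sum_{l'\notin S_i}\mathbb E\exp(e_{l'}-e_l)\le\frac{e^{-\sigma^2}}\alpha.\tag{8}$$

Choose $\sigma^2=\log(8/(\alpha\kappa))$. Since $yt_i\ge\kappa-2\ell_i$, we obtain $\mathbb E[yt_i]\ge3\kappa/4$. Also $|t_i|\le1$. Lemma 3 now gives a $K$-tilt with

$$K=11\gamma^{-2}\log(8/(\alpha\kappa)),\qquad yf_\rho(X)\ge\kappa/8\quad\text{almost surely}.\tag{9}$$

Lemma 2(a) completes the proof. ∎

**Proof of Theorem 3.** Let $b=5\sigma^2$. With respect to the four blocks in (3), let $\bar W$ have $2W^*$ in blocks $(1,1)$ and $(3,1)$, the scalar $2b$ in block $(4,2)$, and zeros elsewhere. For $l,i\le L$,

$$\tilde x_l^\top\bar W\tilde x_i=x_l^\top W^*x_i,\qquad\tilde x_{L+l}^\top\bar W\tilde x_i=x_l^\top W^*x_i+b.$$

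Moreover, $\|\bar W\|_F^2\le8B^2+100\sigma^4\le108B^2$. Let $\bar v=(v^*,0,0,0)$, so that the second copies have value zero.

Fix an example and $i\in\mathcal I$, and let $p=\mathrm{softmax}(X^\top W^*x_i)$. The factors $(Y_l)_{l\le L}$ are independent of $(Y_{L+l})_{l\le L}$, because the two families involve disjoint rows of $G$. Define

$$P=\sum_lp_lY_l\,yv^{*\top}x_l,\qquad Z=\sum_lp_lY_l,\qquad Z'=\sum_lp_lY_{L+l}.$$

Then

$$\sqrt2\,yt_i=\frac P{Z+e^bZ'}.$$

Here $Z'$ is independent of $(P,Z)$, $|P|\le Z$, and $\mathbb EP=yv^{*\top}z_i(W^*;X)\ge\kappa$. By (6) and Jensen's inequality,

$$\mathbb EZ^2\le e^{\sigma^2},\qquad\mathbb EZ'^{-2}\le e^{3\sigma^2},\qquad1\le\nu:=\mathbb EZ'^{-1}<\infty.$$

Deleting $Z$ from the denominator changes the fraction by at most $e^{-2b}Z^2/Z'^2$. Using $e^{-\sigma^2}\le\kappa/4$, we get

$$\sqrt2\,\mathbb E[yt_i]\ge e^{-b}\nu\kappa-e^{-2b+4\sigma^2}\ge\tfrac34e^{-b}\nu\kappa,\qquad\sqrt2\,\mathbb E|t_i|\le e^{-b}\nu.$$

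Since $2\log(8/\kappa)\le4\sigma^2\le4B^2/\sigma^2$, Lemma 3 gives a $K$-tilt with

$$K=112B^2/\sigma^2,\qquad yf_\rho(\tilde X)\ge\frac{\kappa e^{-5\sigma^2}}{8\sqrt2}\ge e^{-7\sigma^2}\quad\text{almost surely}.\tag{10}$$

Apply Lemma 2(a) with $\mu=e^{-7\sigma^2}$, noting that $\log(1/\mu)\le K\le112B^2$. ∎

## D Proof of Lemma 1 and Its SQ Version

### D.1 Proof of Lemma 1

Note that $\Lambda\ge1$ and $1/\eta\le e^\Lambda$.

**Step 1: weights on the initial heads.** Let $\omega_h$ be the initial state of head $h$. Define

$$r_h=\frac{d\rho}{d\pi}(\omega_h),\qquad w_h=\frac{r_h}{\sum_{h'}r_{h'}},\qquad V_h=\max_{t<N,\,l\le L}|v_h^{(0)\top}x_l^t|.$$

By (4) and Chebyshev's inequality, the bounds

$$\Big|\frac1H\sum_hr_h-1\Big|\le\eta,\qquad\Big|\frac1H\sum_hr_h\psi(\omega_h;X^t)-f_\rho(X^t)\Big|\le\eta\quad(t<N)$$

all hold except with probability $2(N+1)e^K/(H\eta^2)\le0.001$.

Under each component of $\rho$, the variables $v^\top x_l^t$ are Gaussian with mean in $[-1,1]$ and variance at most $1$. The Gaussian maximal inequality thus gives $\mathbb E[r_h(1+V_h^2)]\le C\log(2LN)$. Apply Markov's inequality to $\sum_hr_h^2$ and to $\sum_hr_h(1+V_h^2)$. With probability at least $0.995$, we obtain for all $t<N$

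$$\Big|\sum_hw_h\psi(\omega_h;X^t)-f_\rho(X^t)\Big|\le2\eta,\qquad H\sum_hw_h^2\le Ce^K,\qquad\sum_hw_h(1+V_h^2)\le C\log(2LN).\tag{11}$$

The rest of the proof is deterministic. Fix $T\le N$ with $U_T\le2\Lambda/\eta^2$.

**Step 2: the total scale grows slowly.** Let $g_h^t=\chi_ty^ts_h\phi(W_h^{(t)},v_h^{(t)};X^t)$, so that $|g_h^t|\le\chi_t$. By induction on $t$, the SGD updates satisfy

$$a_h^{(t)}=s_ho_h^{(t)},\qquad o_h^{(t+1)}=o_h^{(t)}(1+\eta g_h^t).$$

Put $m_h^t=(o_h^{(t)})^2$ and $M_t=\sum_hm_h^t$, so that $M_0=1$. Since $\sum_hm_h^tg_h^t=\chi_ty^tF^{(t)}(X^t)\le\chi_t$,

$$M_{t+1}\le(1+\eta^2\chi_t)M_t+2\eta\chi_t.$$

Thus $M_t+2/\eta$ grows by a factor of at most $1+\eta^2$ per update. For $t\le T$,

$$M_t\le(3/\eta)e^{\eta^2U_T}\le3e^{3\Lambda}.\tag{12}$$

**Step 3: the weighted average of the heads moves little.** Define $\lambda_h=\eta\sum_{t<T}\chi_tm_h^t$. By (12),

$$\sum_h\lambda_h\le3\eta U_Te^{3\Lambda}\le6e^{5\Lambda}.$$

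This bound does not depend on $H$. By (5), for $t\le T$,

$$\|v_h^{(t)}-v_h^{(0)}\|\le\lambda_h,\qquad\|W_h^{(t)}-W_h^{(0)}\|_F\le\lambda_h(V_h+\lambda_h).$$

For $t<T$, let $\Delta_h^t=|\phi(W_h^{(t)},v_h^{(t)};X^t)-\phi(W_h^{(0)},v_h^{(0)};X^t)|$. Restoring first $v_h$ and then $W_h$ to its initial value, and using (5) again, gives

$$\Delta_h^t\le\lambda_h+V_h\lambda_h(V_h+\lambda_h).$$

If $\lambda_h\le1$, the right side is at most $2\lambda_h(1+V_h^2)$. Since also $\Delta_h^t\le1$, we have $(\Delta_h^t)^2\le2\lambda_h(1+V_h^2)$ in all cases. By the Cauchy–Schwarz inequality and (11),

$$\Big(\sum_hw_h\Delta_h^t\Big)^2\le2\Big(\max_hw_h\Big)\Big(\sum_h\lambda_h\Big)\sum_hw_h(1+V_h^2)\le C\sqrt{e^K/H}\;e^{5\Lambda}\log(2LN).$$

This is at most $\eta^2$ when $C_1$ is large enough. Together with (11), it gives

$$\sum_hw_hg_h^t\ge\chi_t\big(y^tf_\rho(X^t)-3\eta\big).\tag{13}$$

**Step 4: comparison.** Two applications of Jensen's inequality, over the heads with $w_h>0$, give

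$$\log M_T\ge\sum_hw_h\log\frac{m_h^T}{w_h}\ge\sum_hw_h\log(Hm_h^T)-\log\Big(H\sum_hw_h^2\Big).\tag{14}$$

Since $\log(1+a)\ge a-a^2$ for $|a|\le1/4$,

$$\log(Hm_h^T)=2\sum_{t<T}\log(1+\eta g_h^t)\ge2\eta\sum_{t<T}g_h^t-2\eta^2U_T.$$

Combining this with (11)–(14) yields

$$2\eta\sum_{t<T}\chi_ty^tf_\rho(X^t)\le3\Lambda+K+C+8\eta^2U_T\le C\Lambda.\qquad∎$$

### D.2 Training with Statistical Queries

**Lemma 4.** *Suppose that a $K$-tilt with $K\ge1$ satisfies $yf_\rho(X)\ge\mu>0$ almost surely, and let $\epsilon\in(0,1)$. Gradient descent on the weights $a_h,o_h$, with gradients obtained from queries of tolerance $c\mu\epsilon$, achieves error $\epsilon$ with probability at least $0.99$. It uses at most $(e^K/(\mu\epsilon))^C$ queries.*

**Proof.** Let $\eta=c\mu\epsilon$, $\Lambda=K+\log(1/\eta)$, $T=\lceil\Lambda/\eta^2\rceil$ and $H=\lceil e^{C\Lambda}\rceil$. At step $t$, for each $h$, query the function

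$$\mathbb 1[yF^{(t)}(X)<1]\,y\,\psi(\omega_h;X).$$

Let $g_h^t$ be the answer, clipped to $[-1,1]$, and multiply $a_h$ and $o_h$ by $1+\eta g_h^t$. With exact answers this is a gradient step on the population hinge loss.

Now $\sum_hm_h^tg_h^t\le1+\eta M_t$. Hence $M_{t+1}\le(1+3\eta^2)M_t+2\eta$, and $M_T\le(3/\eta)e^{3\eta^2T}$.

By (4), the expectation of $|H^{-1}\sum_hr_h\psi(\omega_h;X)-f_\rho(X)|$ over the initialization and $X$ is at most $(2e^K/H)^{1/2}$. As in Step 1, with probability at least $0.99$,

$$\mathbb E_X\Big|\sum_hw_h\psi(\omega_h;X)-f_\rho(X)\Big|\le2\eta,\qquad H\sum_hw_h^2\le Ce^K.$$

With $u_t=\Pr[yF^{(t)}(X)<1]$, it follows that $\sum_hw_hg_h^t\ge\mu u_t-3\eta$. Step 4, with $T$ in place of $U_T$, gives

$$2\eta\mu\sum_{t<T}u_t\le\Lambda+C+11\eta^2T\le C\eta^2T.$$

A uniformly random iterate therefore has error at most $C\eta/\mu\le\epsilon$. The number of queries is $HT$. ∎

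## E Proof of the Lower Bounds

In both constructions the teacher reads only a constant coordinate of the query token. The proofs therefore apply to every choice of $\mathcal I$.

### E.1 Proof of Theorem 4

Let $k=\lfloor\log_2(1/\alpha)\rfloor$, $L=2^k$ and $J=\lfloor1/(9\gamma^2)\rfloor\ge2$. Index the positions by $l\in\{\pm1\}^k$, and take orthonormal vectors $e_{j,l}$ for $j\in[J]$. For $j\in[J]$ and $r\in[k]$, let the input $X^{j,r}$ have the tokens

$$x_l=(e_{j,l},\,l_r,\,1)/\sqrt3.$$

Given any labels $y^{j,r}$, set $l(j)=(y^{j,1},\dots,y^{j,k})$ and

$$W^*=J^{-1/2}\Big(\sum_je_{j,l(j)},0,0\Big)(0,0,1)^\top,\qquad v^*=(0,1,0).$$

In $X^{j,r}$, token $l(j)$ has score $1/(3\sqrt J)\ge\gamma$ and value $y^{j,r}/\sqrt3$. All other tokens have score zero. Since $\alpha L\le1$, every labeling of these $Jk$ inputs, under any distribution on them, belongs to $\mathcal T(\alpha,\gamma,1/2)$.

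Replacing a randomized classifier by its more likely prediction at most doubles its error. Fact 2 now gives the first claim. For the second, take $\alpha=1/2$ and $\gamma=(\log16)/B$ in (2). ∎

### E.2 Proof of Theorem 5

The notation in this subsection is local. Let $A=32(4k+1)$. Choose $\delta>0$ such that $\delta\log(16A)\le1/8$ and $4k\delta\log(16k)\le1/16$, and put $\theta=\exp((3A+4k)/\delta)$. These constants depend only on $k$. Set

$$\beta=6\gamma,\qquad n=\lceil A\beta^{-2}\log L\rceil,\qquad D=\lfloor\delta\log L\rfloor.$$

Throughout, $L$ is large and $\gamma$ is small in terms of $k$. In particular, $\theta\beta\le1$ and $\beta^2n\le2A\log L$.

The tokens are $x_l=(\zeta_l/\sqrt n,\,b_l,\,1)/\sqrt3$, where $\zeta_l\in\{\pm1\}^n$ and $b_l\in\{\pm1\}$. Under the reference law $\mathcal D_0$, the label and all these signs are independent and uniform. Then the signs $\zeta_{lj}$ and $yb_l$ are independent and uniform too. Expectations, inner products and norms of functions refer to $\mathcal D_0$ unless indicated otherwise.

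**Step 1: a planted token.** Fix $u\in\{\pm1\}^n$ and define

$$P_l=(1+yb_l)\prod_{j=1}^n(1+\beta u_j\zeta_{lj}).$$

This is the density of the law in which $b_l=y$ and $\zeta_l$ has independent coordinates with mean $\beta u$. Let $E_l$ be the event that $u^\top\zeta_l\ge3\beta n/4$ and $u^\top\zeta_{l'}\le\beta n/4$ for all $l'\ne l$. By Hoeffding's inequality,

$$\mathbb E[P_l\mathbb 1_{E_l^c}]\le Le^{-\beta^2n/32}\le L^{-4k}.\tag{15}$$

Take $W^*=(u/\sqrt n,0,0)(0,0,1)^\top$ and $v^*=(0,1,0)$. The score of token $l$ is $u^\top\zeta_l/(3n)$. Thus every example with $P_l\mathbb 1_{E_l}>0$ satisfies Definition 2 with $S_i=\{l\}$, selection margin $\beta/6=\gamma$, and label margin $1/\sqrt3\ge1/2$.

**Step 2: cancelling the low-degree part.** Write $P_l=P_l^\le+P_l^>$, where $P_l^\le$ collects the monomials of degree at most $D$ in $\zeta_l$. The variables $J_l=1-P_l^\le$ are independent and centered, and

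$$\|J_l\|_2^2\le2\sum_{j\le D}\binom nj\beta^{2j}\le2(16A)^D\Big(1+\frac{\beta^2}{16A}\Big)^n\le2L^{1/4}.$$

For $I\subseteq[L]$, let $\Gamma_j(I)$ be the average of $\prod_{l\in S}J_l$ over the $j$-element subsets $S$ of $I$, with $\Gamma_0=1$. Products over distinct subsets are orthogonal. For $|I|\ge L-1$ and $1\le j\le8k$, this gives

$$\|\Gamma_j(I)\|_2^2\le(2L^{1/4})^j\Big/\binom{L-1}j\le L^{-j/2}.\tag{16}$$

Define

$$w_l=\sum_{j=0}^{8k-1}\Gamma_j([L]\setminus\{l\}).$$

This function has mean one and is independent of $P_l$. By symmetry,

$$\frac1L\sum_l(1-J_l)\,\Gamma_j([L]\setminus\{l\})=\Gamma_j([L])-\Gamma_{j+1}([L]).$$

Summing over $j$, the right side telescopes, and we obtain

$$g_u:=\frac1L\sum_lP_lw_l=1-\Gamma_{8k}([L])+\Psi_u,\qquad\Psi_u:=\frac1L\sum_lP_l^>w_l.\tag{17}$$

Here $\mathbb Eg_u=1$, and $\|\Gamma_{8k}([L])\|_2\le L^{-2k}$ by (16).

**Step 3: passing to a probability distribution.** By (16), $\|w_l-1\|_2^2\le2L^{-1/2}$, and so $\|w_l\|_2^2\le2$. The degree of $w_l$ in the signs $\zeta_{l'j}$ and $yb_{l'}$ is at most $8k(D+1)$. Fact 1 and the choice of $\delta$ give

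$$\|w_l-1\|_{16k}\le(16k)^{4k(D+1)}\sqrt2\,L^{-1/4}\le L^{-1/8}.$$

Using the independence of $P_l$ and $w_l$, and then (15), we obtain

$$\mathbb E[P_l(w_l)_-]\le\mathbb E|w_l-1|^{16k}\le L^{-2k},$$

$$\mathbb E[P_l|w_l|\mathbb 1_{E_l^c}]\le\big(\mathbb E[P_lw_l^2]\,\mathbb E[P_l\mathbb 1_{E_l^c}]\big)^{1/2}\le\sqrt2\,L^{-2k}.$$

Hence the nonnegative function $\bar g_u=\frac1L\sum_lP_l(w_l)_+\mathbb 1_{E_l}$ satisfies $\|\bar g_u-g_u\|_1\le3L^{-2k}$. Let $\mathcal D_u$ have density $\bar g_u/\mathbb E\bar g_u$. By Step 1, $\mathcal D_u\in\mathcal T(1/L,\gamma,1/2)$. Normalization costs at most another $3L^{-2k}$ in $L^1$, so (17) gives

$$\Big\|\frac{d\mathcal D_u}{d\mathcal D_0}-1-\Psi_u\Big\|_1\le7L^{-2k}.\tag{18}$$

**Step 4: correlations.** Use primes for the objects built from a second vector $u'$. For $l\ne r$, the expectation of $P_l^>w_l\,P_r'^>w_r'$ is zero. Indeed, $P_l^>$ has only monomials of degree greater than $D$ in $\zeta_l$, the factor $w_r'$ has degree at most $D$ in $\zeta_l$, and the other two factors do not involve $\zeta_l$. Therefore

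$$|\langle\Psi_u,\Psi_{u'}\rangle|=\frac1L\big|\langle P_1^>,P_1'^>\rangle\langle w_1,w_1'\rangle\big|\le\frac4L\Big|\sum_{j>D}h_j\Big|,$$

where the coefficients $h_j$ are defined by

$$h(t)=\sum_jh_jt^j=\prod_{j=1}^n(1+t\beta^2u_ju_j').$$

For $u'=u$ the coefficients are nonnegative, so $\|\Psi_u\|_2^2\le4e^{\beta^2n}/L\le L^{2A}$.

Now suppose that $|u^\top u'|\le n/\theta$. Every complex $a$ satisfies $|1+a|\le\exp(\mathrm{Re}\,a+|a|^2/2)$. On the circle $|t|=\theta$, this gives

$$|h(t)|\le\exp\big(\beta^2n+\theta^2\beta^4n/2\big)\le L^{3A}.$$

By Cauchy's estimate, $|h_j|\le L^{3A}\theta^{-j}$. Since $\theta\ge2$ and $\theta^{D+1}\ge L^{3A+4k}$,

$$|\langle\Psi_u,\Psi_{u'}\rangle|\le L^{-4k}.\tag{19}$$

Two independent uniform vectors violate $|u^\top u'|\le n/\theta$ with probability at most $2e^{-n/(2\theta^2)}$. By a union bound, there is a set $\mathcal U\subseteq\{\pm1\}^n$ whose distinct pairs all satisfy (19), with

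$$|\mathcal U|=\lfloor e^{n/(4\theta^2)}\rfloor\ge\lfloor L^{A/(144\theta^2\gamma^2)}\rfloor.$$

**Step 5: proof of (a).** Say that a query $q$ *exposes* $u\in\mathcal U$ if $|\mathbb E_{\mathcal D_u}q-\mathbb E_{\mathcal D_0}q|>L^{-k}$. By (18), this implies $|\langle\Psi_u,q\rangle|\ge L^{-k}/2$. If $q$ exposes $m$ vectors, then summing the corresponding $\Psi_u$ with suitable signs gives

$$m^2L^{-2k}/4\le\Big\|\sum\pm\Psi_u\Big\|_2^2\le mL^{2A}+m^2L^{-4k}.$$

Hence $m\le8L^{2A+2k}$.

Let the oracle for $\mathcal D_u$ answer $\mathbb E_{\mathcal D_0}q$ whenever this answer is allowed. Fix the randomness of an algorithm that makes at most $Q$ queries, and run it with the answers $\mathbb E_{\mathcal D_0}q$. Let $f(X)\in[-1,1]$ be the expected prediction of its output, and append the query $yf(X)$, which has mean zero under $\mathcal D_0$.

If none of these $Q+1$ queries exposes $u$, then the algorithm returns the same classifier on $\mathcal D_u$. Its error there is at least $(1-L^{-k})/2>1/4$. Averaging over the randomness and over $u\in\mathcal U$ gives

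$$8(Q+1)L^{2A+2k}\ge\tfrac23|\mathcal U|.$$

For $\gamma_k$ small enough, this implies $Q\ge L^{c_k/\gamma^2}$.

**Step 6: proof of (b).** The Gram matrix of $(\Psi_u)_{u\in\mathcal U}$ has operator norm at most $L^{2A}+|\mathcal U|L^{-4k}\le2|\mathcal U|L^{-4k}$. Applying this to each coordinate of $y\Phi$ and summing gives

$$\sum_{u\in\mathcal U}\|\mathbb E[\Psi_u\,y\Phi]\|^2\le2|\mathcal U|L^{-4k}.$$

By (18), some $u$ has $\|\mathbb E_{\mathcal D_u}[y\Phi]\|\le(7+\sqrt2)L^{-2k}\le L^{-k}$. ∎

### E.3 Proof of Corollary 1

Take $\sigma^2=(\log N)/50$, which lies in $[\log16,B]$. For large $B$,

$$CB^2e^{14\sigma^2}/\epsilon\le CN^{2/3+0.28}/\epsilon\le N.$$

Since $\log N\le B^2/\log N$ and $L\le N^k$, Theorem 3 gives (a).

The tilt (10) has margin $\mu=N^{-0.14}$, and $N^{-1/2}\le c\mu\epsilon$ for large $B$. Lemma 4 gives the upper bound in (b).

For the lower bound, let $\gamma=\log(8L)/B$. If the constant $c$ in the corollary is small enough, then $\gamma\le\gamma_k$. By (2), $\mathcal T(1/L,\gamma,1/2)\subseteq\mathcal A(B,1/4)$. Since $L^{-k}\le N^{-1/2}$, Theorem 5(a) applies. The logarithm of the number of queries is at least

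$$c_kB^2\frac{\log L}{\log^2(8L)}=\Omega\Big(\frac{B^2}{\log N}\Big).\qquad∎$$

## F Extension to a Plain Attention Layer

**Proof of Proposition 1.** Set

$$\sigma^2=\log\frac{16N}{\alpha\kappa},\qquad K=\frac{9\sigma^2}{\gamma^2},\qquad\mu=\frac\kappa2,\qquad\eta=\frac{\mu^2}4,\qquad\bar U=\Big\lceil\frac{3K}{\eta\mu}\Big\rceil.$$

By (7), it suffices to show that fewer than $\bar U$ updates occur with probability at least $0.995$. Condition on the training examples, and let $\bar z$ denote the average of $z_i$ over $i\in\mathcal I$.

*Many heads start well.* Call $W$ *good* if $y^tv^{*\top}\bar z(W;X^t)\ge3\kappa/4$ for all $t<N$. Consider $W=(3\sigma^2/\gamma)W^*+\sigma G$. By (8) and Markov's inequality, with probability at least $1/2$, the average of $\ell_i$ over $i\in\mathcal I$ is at most $\kappa/8$ on all $N$ examples. In that case $W$ is good.

The density of this law with respect to the law of $\sigma G$ has second moment at most $e^K$. By the Cauchy–Schwarz inequality, $\sigma G$ is good with probability at least $e^{-K}/4$. Our assumption gives $H\ge e^{CK}$, so with probability at least $0.995$ at least $He^{-K}/8$ heads are initially good.

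*Most of them move little.* Suppose that $\bar U$ updates occur, and stop at the last of these. In an update, with $g_h=y\bar z(W_h;X)$,

$$v_h\leftarrow v_h+\eta o_hg_h,\qquad o_h\leftarrow o_h+\eta v_h^\top g_h$$

simultaneously. The sum $M=\sum_h(o_h^2+\|v_h\|^2)$ increases to at most $(1+\eta^2)M+4\eta$. Throughout, therefore,

$$M\le(5/\eta)e^{\eta^2\bar U}\le e^{K+\eta\mu\bar U/8}.\tag{20}$$

By (5), one update moves $W_h$ by at most $\eta|o_h|\|v_h\|$. The total path length of all the matrices $W_h$ is thus at most $5\bar Ue^{\eta^2\bar U}=e^{O(K)}$. For $C$ large enough, at least $He^{-K}/16$ good heads have path length at most $\kappa/4$. By (5), each of them satisfies $v^{*\top}g_h\ge\mu$ in every update.

*Such heads grow too fast.* Fix one of them and drop the index $h$. Let $o_0=H^{-1/2}$, and let $S$ be $\eta$ times the sum of the values of $o$ used in previous updates. We claim that

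$$o\ge(o_0+\mu S)/2.\tag{21}$$

This holds initially. Suppose that it holds at all earlier stages. Then all earlier values of $o$ are positive, so $\mu S\le\|v\|\le S$ up to and including the current stage. Each update changes $o$ by at most $\eta S\le\mu S/2$, so the current value of $o$ is positive too.

Each update also replaces $o-S$ by at most $(1-\eta)(o-S)$, which gives $o\le o_0+S$. Finally, an update decreases $o^2-\|v\|^2$ by at most $\eta^2o^2$. Summing these decreases,

$$o^2\ge o_0^2+\mu^2S^2-\eta S(o_0+S)\ge(o_0+\mu S)^2/4.$$

This proves (21).

By (21), each update multiplies $o_0+\mu S$ by at least $1+\eta\mu/2$. After $\bar U$ updates, $o^2\ge e^{0.9\eta\mu\bar U}/(4H)$. Summing over the $He^{-K}/16$ heads gives

$$M\ge\tfrac1{64}\,e^{-K+0.9\eta\mu\bar U}.$$

Since $\eta\mu\bar U\ge3K$ and $K\ge9\log16$, this contradicts (20). ∎
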